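# The Minimax Price of an Interpretable Dose-Response Curve after Propensity Score Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

With a continuous treatment, propensity score trimming retains different subjects at different doses, so the trimmed curve can rise when the treatment does nothing. Trimming to one common population avoids this but may leave no subjects. Assuming a homogeneous treatment effect avoids both problems but is rarely credible. We show that almost all of the accuracy bought by homogeneity is available without it.

Call a curve sign-preserving if its slope at each dose lies within the range of the conditional causal slopes at that dose. For every covariate distribution, log-concave propensity score and trimming threshold, the minimax error for estimating such a curve under arbitrary heterogeneity is at most $C\log n/\log\log n$ times the minimax error under homogeneity. The constant is universal, and positivity is not assumed. The result holds for responses of Hölder smoothness $1\le s\le2$ in the dose, and the factor is sharp. The price can be polynomial when $s>2$, and consistency can be lost when the propensity score is bimodal.

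Our estimator has a doubly-robust style guarantee and comes with a finite-sample band. For Lipschitz responses it is minimax optimal, up to a constant, in every design.

## 1 Introduction

We study the dose-response curve of a continuous treatment when positivity fails, so that each subject could plausibly have received only part of the dose range. A common remedy is to keep, at each dose $a$, the subjects whose propensity score $\pi(a|X)$ exceeds a threshold. Branson et al. (2023) developed efficient estimators for a smoothed version of the resulting curve.

They also found a difficulty that better estimation cannot remove. The retained population changes with the dose, so the curve mixes the effect of treatment with a change of population. In their simulation the treatment has no effect, yet the trimmed curve is not flat. In their application, keeping only subjects eligible for every dose left almost nobody. They asked how to define a trimmed curve that is both interpretable and estimable.

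One way out is to assume that all subjects share one response curve, up to an additive constant. Comparisons within different subjects can then be added and subtracted freely to reach distant doses. The minimax error in this additive model is a natural benchmark, because it is the best accuracy available when interpretation is not an issue. If effects are heterogeneous, however, subtraction puts negative weight on some subjects, and the fitted curve can fall although every subject's response rises. We ask how much accuracy must be given up to rule this out.

We answer this question design by design, where a design consists of the covariate distribution, the propensity score and the trimming rule.

1. We construct a curve estimator that keeps a causal meaning under arbitrary heterogeneity. For Lipschitz responses it attains the minimax error, up to a universal constant, in every design (Theorem 1 and Proposition 1).
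2. Our main result is that its error is within $C\log n/\log\log n$ of the additive benchmark whenever the propensity score is log-concave in the dose (Theorem 2). Nothing is assumed about overlap, the dimension of the covariates, or how the propensity score depends on them. The result extends beyond log-concavity.
3. The factor is sharp, and neither the shape condition nor the limit of two derivatives can be dropped (Theorem 3).

Section 2 defines the target and Section 3 constructs the estimator. Section 4 compares it with the additive benchmark. Section 5 shows that a common population can be exponentially more expensive, and that weights chosen in advance can be polynomially more expensive. Section 6 discusses limitations. Proofs are in the Supplementary Material.

### 1.1 Related Work

Crump et al. (2009) derived the most precisely estimable trimmed population for a binary treatment. For continuous treatments, Colangelo and Lee (2020) trim to a common population. McClean et al. (2024) show, for effects of stochastic interventions, that a common population is necessary if each pairwise comparison must respect a unanimous ranking of those two treatments alone. Our requirement uses the ordering of the doses and so avoids their obstruction. Other approaches change the intervention (Schindl et al., 2024; Bao and Schomaker, 2025) or report bounds (Verdinelli and Wasserman, 2026).

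Our work is closest to Zhang et al. (2024) and Zhang and Chen (2025), who work without positivity by averaging conditional slopes locally, as in Altonji and Matzkin (2005), and integrating over the dose. They recover the full-population curve under additivity or a related extrapolation condition. Zhang et al. (2024) note that their estimand keeps a causal meaning when that condition fails, and it is sign-preserving in our sense. Their theory is asymptotic and concerns a particular weighting. We optimize over all sign-preserving curves and all estimators, uniformly over designs. Proposition 3 shows that any prespecified weighting can lose a power of $n$.

Nonnegative weights are a standard requirement on a causal summary (Yitzhaki, 1996; Blandhol et al., 2022; Poirier and Słoczyński, 2024). Goldsmith-Pinkham et al. (2024) show that additive regression with several treatments can violate this requirement. Hines et al. (2023) and Yu (2026) find efficient nonnegative weights for a single average derivative. We know of no earlier bound on what the requirement costs for a whole curve.

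Our use of moduli of continuity and convex duality follows Donoho (1994), Armstrong and Kolesár (2021) and Hirshberg and Wager (2021). Bruns-Smith and Feller (2022) treat nonnegativity constraints in a related dual problem. The main new ingredient here is an inequality between a one-sided modulus and a two-sided one.

## 2 Setup and Causal Estimands

### 2.1 Notation

We observe $n\ge17$ independent copies of $(X,A,Y)$. We write $\mathbb P_n$ for their sample average and set $\delta_n=\sqrt{\log n/n}$. The letters $C,c$ denote positive numerical constants that may change between occurrences, and $C_s,c_s$ may depend on $s$. We write $z_+=\max(z,0)$ and $\operatorname{osc}f=\sup f-\inf f$.

For a weight function $q\ge0$ on $[0,1]$, define

$$V(f;q)=\inf_{z\in\mathbb R}\int (f-z)^2q,\qquad V_+(f;q)=\inf_{g\text{ nonincreasing}}\int (f-g)^2q .$$

When $q$ is the indicator of an interval $H$, we write $V(f;H)$ and $V_+(f;H)$.

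Let $\Theta_1$ be the class of 1-Lipschitz functions on $[0,1]$. For $s>1$ and $k=\lceil s\rceil-1$, let $\Theta_s$ contain the functions whose derivatives of orders $1,\dots,k$ are bounded by one and whose $k$th derivative is $(s-k)$-Hölder with constant one.

### 2.2 Designs and Outcome Models

The covariates $X$ take values in any measurable space. The treatment $A$ has conditional density $\pi(a|x)$, and the doses of interest are $[0,1]$.

A *trimming rule* is a measurable family of open intervals $I_x\subseteq(0,1)$, possibly empty, on which $\pi(\cdot|x)>0$. An observation is *retained* if $A\in I_X$. The main example is the interior of $\{a\in[0,1]:\pi(a|x)>t\}$ for a unimodal propensity score, where $t=0$ means no trimming. We write

$$q_x(a)=\pi(a|x)\,\mathbb I(a\in I_x).$$

Let $\mu(x,a)=\mathbb E[Y(a)\mid X=x]$, where $Y(a)$ is the potential outcome. The *heterogeneous model* makes two assumptions for doses in $[0,1]$.

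- **(A1) Consistency and no unmeasured confounding**, so that $\mathbb E[Y\mid X,A]=\mu(X,A)$.
- **(A2) Regular outcomes**: $|\mu|\le1$, $\mu(x,\cdot)\in\Theta_s$ for every $x$, and $Y-\mu(X,A)$ is conditionally sub-Gaussian with variance proxy one.

The dependence of $\mu$ on $x$ is otherwise unrestricted. The *additive model* also assumes $\mu(x,a)=g(x)+\theta(a)$.

### 2.3 Sign-Preserving Curves

Let $\underline d(a)$ and $\overline d(a)$ be the essential infimum and supremum of $\partial_a\mu(X,a)$. Let $\underline\theta$ and $\overline\theta$ be their primitives. A Lipschitz curve is *sign-preserving* if it belongs to

$$\mathcal C(\mu)=\{\theta:\ \underline d\le\theta'\le\overline d\ \text{ almost everywhere}\}.$$

Such a curve is flat where the treatment affects nobody, and it increases where the treatment raises everybody's mean outcome. Its contrasts are also on the right scale: in the additive model it equals $\mathbb E[Y(a)]$ up to a constant.

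The set $\mathcal C(\mu)$ contains the full-population curve and the curve of every common subpopulation. More generally, it contains

$$\theta_w(a)=\int_0^a\mathbb E[w(X,u)\,\partial_u\mu(X,u)]\,du,\qquad w\ge0,\quad \mathbb E[w(X,u)]=1. \tag{1}$$

It need not contain the trimmed curve $\mathbb E[Y(a)\mid\pi(a|X)>t]$.

The definition is forced by two requirements on a rule that assigns a curve to each response $\mu$ that is Lipschitz in the dose. First, adding $f(a)$ to every subject's response should add $f(a)$ to the curve, up to a constant. Second, if almost all conditional responses are nondecreasing, or almost all are nonincreasing, then the curve should be too. Taking $f=-\underline\theta$ and $f=-\overline\theta$ shows that any such rule, linear or not, takes values in $\mathcal C(\mu)$.

We measure error by

$$L(\widehat\theta,\mu)=\inf_{\theta\in\mathcal C(\mu)}\|\widehat\theta-\theta\|_\infty .$$

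For a given design, let $R_n$ be the infimum of the $r$ for which some estimator satisfies $P\{L(\widehat\theta,\mu)>r\}\le1/n$ throughout the heterogeneous model. The estimator may use the design, all pairs $(X_i,A_i)$, and the retained outcomes. Define $R_n^{\rm add}$ in the same way for the additive model, so that $R_n^{\rm add}\le R_n$. A lower bound on $R_n$ applies to every estimand that meets the two requirements above.

## 3 Optimal Estimators for Sign-Preserving Curves

The difficulty of a design is described by

$$\mathcal E(\theta)=\mathbb E[V(\theta;q_X)],\qquad \mathcal E_+(\theta)=\mathbb E[V_+(\theta;q_X)].$$

The first measures how far the response $\theta$ is from a model in which the treatment affects nobody. The second measures how far it is from a model in which the treatment raises nobody's outcome. Define

$$\omega(\delta)=\sup\{\theta(b)-\theta(a):\ a<b,\ \theta\in\Theta_s,\ \mathcal E(\theta)\le\delta^2\},$$

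and define $\omega_+(\delta)$ with $\mathcal E_+$ in place of $\mathcal E$. Taking $\theta(a)=\delta a$, and rescaling $\theta$, shows respectively that

$$\delta\le\omega(\delta)\le\omega_+(\delta)\quad(\delta\le1),\qquad \omega_+(z\delta)\le z\,\omega_+(\delta)\quad(z\ge1). \tag{2}$$

### 3.1 When One Contrast is of Interest

Let $\widehat\pi$ and $\widehat\mu$ be nuisance estimators, and put $\widehat q_x(a)=\widehat\pi(a|x)\mathbb I(a\in I_x)$. For a bounded function $\gamma(x,a)$, let

$$w_\gamma(x,u)=\int_u^1\gamma(x,v)\,\widehat q_x(v)\,dv .$$

Call $\gamma$ *admissible* if $w_\gamma(x,0)=0$ and $w_\gamma\ge0$. In that case $w_\gamma(x,\cdot)$ vanishes outside $I_x$, and for every Lipschitz $f$,

$$\int\gamma(x,v)f(v)\,\widehat q_x(v)\,dv=\int w_\gamma(x,u)f'(u)\,du. \tag{3}$$

Write $\|v\|_*=\sup_{\theta\in\Theta_s}\int v\theta'$, and fix $\delta\in[\delta_n,1]$. For doses $a<b$, choose an admissible $\widehat\gamma_{ab}$ that minimizes, to within $1/n$, the convex criterion

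$$B_{ab}(\gamma)=\big\|\mathbb P_nw_\gamma(X,\cdot)-\mathbb I_{[a,b]}\big\|_*+\delta\Big\{\mathbb P_n\!\int\gamma^2\widehat q_X\Big\}^{1/2}+\delta^2\|\gamma\|_\infty .$$

This step does not use the outcomes. The contrast estimator is

$$T_{ab}=\mathbb P_n\Big[\widehat\gamma_{ab}(X,A)\,\mathbb I(A\in I_X)\{Y-\widehat\mu(X,A)\}+\int\widehat\gamma_{ab}(X,v)\,\widehat\mu(X,v)\,\widehat q_X(v)\,dv\Big].$$

By (3), it estimates a sum of the slopes of retained subjects, with known nonnegative weights.

### 3.2 When the Whole Curve is of Interest

Different contrasts use different weights, so $T_{ab}+T_{bc}$ can be far from $T_{ac}$ when effects are heterogeneous. We combine the contrasts as follows.

Compute $T_{ab}$ for all $a<b$ in the grid $\{0,1/n,\dots,1\}$, and set $T_{ba}=-T_{ab}$. Let $\widehat\epsilon=C_0\max_{a<b}B_{ab}(\widehat\gamma_{ab})$, where $C_0$ is the numerical constant in (7) below. Set $D(a,a)=0$ and

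$$D(a,b)=\max\sum_{j}(T_{c_{j-1}c_j}-\widehat\epsilon),$$

where the maximum is over strictly monotone grid sequences $c_0,c_1,\dots$ leading from $a$ to $b$.

Give the edge from $a$ to $b$ length $D(a,b)+2\widehat\epsilon$. Let $\widehat\theta(b)$ be the length of a shortest path from $0$ to $b$, and interpolate linearly between grid points. Lemma 2 shows that this graph never has a negative cycle, so $\widehat\theta$ is well defined.

**Theorem 1.** *Let $1\le s\le2$, assume (A1) and (A2), and consider any design. Suppose $\widehat\pi$, $\widehat\mu$ and the trimming rule are fixed or come from an independent sample, on which we condition. Assume that*

1. *$|\widehat\mu|\le1$, and $1/2\le\widehat\pi(a|x)/\pi(a|x)\le2$ for $a\in I_x$;*
2. *$\mathbb E\int_{I_X}(\widehat\mu-\mu)^2(\widehat\pi-\pi)^2/\widehat\pi\;da\le\delta^2$.*

*Then, with probability at least $1-1/n$,*

$$L(\widehat\theta,\mu)\le\widehat\epsilon+1/n\le C\,\omega_+(\delta).$$

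Thus the band $\widehat\theta\pm(\widehat\epsilon+1/n)$ contains a sign-preserving curve with high probability.

The ratio condition is where trimming helps. It holds if $\widehat\pi>t$ on the retained set and $\|\widehat\pi-\pi\|_\infty\le t/2$. The second condition involves only a product of nuisance errors. Unlike in Branson et al. (2023), there is no squared propensity error, because the weights need not converge to a particular function of $\pi$.

If $\pi$ is known, we may take $\widehat\mu=0$ and $\delta=\delta_n$. Hence $R_n\le C\omega_+(\delta_n)$. The next result gives matching lower bounds.

**Proposition 1.** *For every design and every $s\ge1$,*

$$\omega(\delta_n)/4\le R_n^{\rm add}\le C\omega(\delta_n).$$

*For every design and $s=1$,*

$$\omega_+(\delta_n)/4\le R_n\le C\omega_+(\delta_n).$$

## 4 The Price of Interpretability

### 4.1 When the Price is Logarithmic

Let $Q(a|x)=P(A\le a\mid X=x)$. We use a shape condition from the theory of quantile processes (Csörgő and Révész, 1978).

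- **(A3) Shape**: For every $x$, $\pi(\cdot|x)$ is locally Lipschitz on $I_x$, and almost everywhere on $I_x$,
$$|\partial_a\pi(a|x)|\,\min\{Q(a|x),1-Q(a|x)\}\le\kappa\,\pi(a|x)^2 .$$

Every log-concave density satisfies (A3) with $\kappa=1$, as one sees by bounding $\log\pi$ by its tangent line. Student $t$ densities satisfy it with finite $\kappa$. The condition is invariant under changes of location and scale, so it places no restriction on overlap. Each subject may have an arbitrarily narrow range of doses, located anywhere.

**Theorem 2.** *Let $1\le s\le2$, and consider any design satisfying (A3). For $0<\delta\le1$, let $K(\delta)$ be the least positive integer $K$ with $K^K\ge1/\delta$. Then*

$$\omega_+(\delta)\le C\,2^\kappa K(\delta)\,\omega(\delta).$$

*Consequently,*

$$R_n^{\rm add}\ \le\ R_n\ \le\ C\,2^\kappa\,\frac{\log n}{\log\log n}\;R_n^{\rm add}. \tag{4}$$

*Under the conditions of Theorem 1 with $\delta=\delta_n$, the right side of (4) also bounds $L(\widehat\theta,\mu)$ with probability at least $1-1/n$.*

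One estimator therefore serves in both models. If effects are homogeneous, it estimates all full-population contrasts nearly as well as any method that assumes homogeneity. If they are not, it is just as close to a curve with a causal interpretation.

The benchmark may be taken without trimming. Discarding probability mass at most $\delta_n^2$ changes $\mathcal E$ by at most $\delta_n^2$ on $\Theta_s$. It therefore changes $\omega(\delta_n)$ by a factor of at most $\sqrt2$.

The proof starts from a rising response that could be mistaken for a treatment that helps nobody. From it, we build a response that could be mistaken for no effect at all. Isotonic regression removes the decreasing parts, and it does so for every interval of doses at once. The result is then folded into a bump. The logarithm comes from finding a place to fold.

### 4.2 When the Price is Larger

**Theorem 3.** *For each $s$ in the stated range and all sufficiently large $n$, there are designs with the following properties.*

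*(a) For $1\le s\le2$: every $\pi(\cdot|x)$ is uniform on an interval, and*
$$R_n\ge c_s\,\frac{\log n}{\log\log n}\,R_n^{\rm add}.$$

*(b) For $s>2$: every $\pi(\cdot|x)$ is uniform on an interval, and*
$$R_n\ge c_s\,(n/\log n)^{(s-2)/(4s)}R_n^{\rm add}.$$

*(c) For $s\ge1$: every $\pi(\cdot|x)$ is a mixture of two Normal densities, and*
$$R_n^{\rm add}\le C(\log n/n)^{1/3}\quad\text{while}\quad R_n\ge c_s .$$

The worst-case price over log-concave designs thus has exact order $\log n/\log\log n$ for $1\le s\le2$, and it is polynomial for every $s>2$.

## 5 Examples

### 5.1 Normal Treatments with Strong Confounding

Suppose $A\mid X\sim N(m(X),\sigma^2)$ with $m(X)\sim\text{Unif}(0,1)$ and $\sigma\le1$. Trim at any threshold $t\in[0,0.2]$. A small $\sigma$ means that the covariates nearly determine the dose.

**Proposition 2.** *In this design, for $1\le s\le2$, both $R_n$ and $R_n^{\rm add}$ are within numerical constant factors of*

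$$\min\Big\{1,\ \Big(\frac{\log n}{n}\Big)^{s/(2s+1)}+\frac1\sigma\sqrt{\frac{\log n}{n}}\Big\}.$$

*In contrast, let $v\ge0$ with $\mathbb E[v(X)]=1$ define any common population. If $n\le\exp\{1/(32\sigma^2)\}$, then every estimator of $\mathbb E[v(X)\{Y(1)-Y(0)\}]$ errs by at least $1/64$, with probability at least $0.15$, somewhere in the heterogeneous model.*

A common population requires a sample size exponential in $\sigma^{-2}$. A sign-preserving curve requires only $n/\log n\gg\sigma^{-2}$. It is estimable at the rate of a randomized trial once $\sigma\ge(\log n/n)^{1/(4s+2)}$.

### 5.2 Weights Chosen in Advance

One might hope to reach the minimax error by making a good choice of $w$ in (1). This is not possible in general.

**Proposition 3.** *Let $s=1$. For all sufficiently large $n$, there is a log-concave design with $R_n\le C(\log n/n)^{1/3}$ and the following property. For every $w$ in (1), even one chosen with knowledge of the design, the minimax error for estimating $\theta_w$ up to a constant is at least $c(\log n/n)^{4/15}$.*

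In this design most subjects have narrow dose ranges and a few have wide ones. The former are best for comparing nearby doses, and the latter for comparing distant doses. No single weighting serves both purposes. This is why we use the set $\mathcal C(\mu)$ as the target, together with the construction in Section 3.2.

## 6 Discussion and Conclusion

Without positivity, an interpretable dose-response curve needs neither a common population nor homogeneous effects. For log-concave propensity scores and smoothness at most two, such a curve can be estimated almost as accurately as if effects were homogeneous. We have determined the exact order of the worst-case loss.

The results have several limitations. First, the certified curve is not named in advance, and membership in $\mathcal C(\mu)$ says less when conditional slopes disagree strongly. The contrasts $T_{ab}$ have explicit weights and should be reported alongside it.

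Second, the conditions of Theorem 1 are sufficient for estimated nuisance functions, but we have not shown that they are necessary. We have not optimized $C_0$ or studied numerical performance, and we take the smoothness class as known.

Finally, for $1<s\le2$ we determine $R_n$ in a general design satisfying (A3) only up to the factor in (4). Our proofs also rely on the ordering of the real line and do not cover vector-valued treatments.

---

# SUPPLEMENTARY MATERIAL

- Section 7: Standard tools used in the proofs.
- Section 8: Proofs of Theorem 1 and Proposition 1.
- Section 9: Proof of Theorem 2.
- Section 10: Proof of Theorem 3.
- Section 11: Proofs of Propositions 2 and 3.

## 7 Standard Tools

**Monotone projections** (Robertson et al., 1988). Let $\theta$ be Lipschitz, and let $q$ be positive and integrable on an interval. Use the coordinate $p=\int^a q$. The $L_2(q)$ projection $g$ of $\theta$ on the nonincreasing functions is the slope of the least concave majorant of $\int^a\theta q$. For nondecreasing functions, use the greatest convex minorant.

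The projection is continuous and takes values in the range of $\theta$. It equals $\theta$ at interior points of contact and is locally constant elsewhere. Considering the first and last contact points in $[u,v]$ gives

$$g(v)-g(u)=\theta(v')-\theta(u')\quad\text{for some }u\le u'\le v'\le v. \tag{5}$$

In particular, $g$ is 1-Lipschitz if $\theta$ is. The min-max formula for $g$ shows that projections with $q=q_x$ are measurable in $x$.

We also use Chebyshev's association inequality, which says that two nondecreasing functions have nonnegative covariance.

**Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Suppose independent variables satisfy $n^{-1}\sum_i\mathbb E|\xi_i|^k\le k!\,v^2M^{k-2}/2$ for all $k\ge2$. Then, with probability at least $1-n^{-4}$,

$$\Big|n^{-1}\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le C(v\delta_n+M\delta_n^2).$$

For i.i.d. $\xi_i\in[0,M]$, this gives $\mathbb P_n\xi\le2\mathbb E\xi+CM\delta_n^2$. The displayed bound also holds in norm for i.i.d. Hilbert-valued variables with $\|\xi_i\|\le M$ and $\mathbb E\|\xi_i\|^2\le v^2$ (Pinelis, 1994).

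**The two-point bound.** Take $Y(a)=\mu_j(X,a)+N(0,1)$ for $j=0,1$, and write

$$d^2(\mu_0,\mu_1)=\mathbb E\int(\mu_1-\mu_0)^2q_X .$$

The Kullback–Leibler divergence between the two experiments is $nd^2/2$. The two errors of any test therefore sum to at least $\frac12e^{-nd^2/2}$ (Tsybakov, 2009, Lemma 2.6). If $d\le\delta_n$, this sum exceeds $2/n$.

Suppose also that every target curve under $\mu_1$ rises from $a$ to $b$ by at least $\Delta$ more than every target curve under $\mu_0$. The two sets of targets are then $\Delta/2$ apart in supremum norm. Hence the minimax error is at least $\Delta/4$.

## 8 Proofs of Theorem 1 and Proposition 1

### 8.1 Existence of Good Weights

Define $\widehat{\mathcal E}_+$ and $\widehat\omega_+$ using $\widehat q$ in place of $q$, and put $\Omega=\widehat\omega_+(\delta)$. Since $\widehat{\mathcal E}_+\ge\mathcal E_+/2$, (2) gives $\Omega\le\sqrt2\,\omega_+(\delta)$.

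**Lemma 1.** *For every $a<b$ there is a nonrandom admissible $\gamma$ with*

$$\|\mathbb Ew_\gamma(X,\cdot)-\mathbb I_{[a,b]}\|_*\le\Omega,\qquad \mathbb E\int\gamma^2\widehat q_X\le\Omega^2/\delta^2,\qquad\|\gamma\|_\infty\le\Omega/\delta^2 .$$

*Proof.* Put $\lambda=\Omega/\delta^2$. Let $\theta^*$ maximize the continuous function

$$\theta(b)-\theta(a)-\tfrac\lambda2\widehat{\mathcal E}_+(\theta)$$

over the compact convex set $\{\theta\in\Theta_s:\theta(0)=0\}$. Let $g_x$ be the nonincreasing projection of $\theta^*$ in $L_2(\widehat q_x)$. Set $\gamma(x,\cdot)=\lambda(\theta^*-g_x)$ on $I_x$, and zero elsewhere. Then $\|\gamma\|_\infty\le\lambda$.

Because $g_x$ is a projection on a convex cone, $\int\gamma f\,\widehat q_x\le0$ for every nonincreasing $f$, with equality when $f$ is constant or $f=g_x$. Taking $f=1$ and $f=-\mathbb I_{(u,1]}$ shows that $\gamma$ is admissible.

Now move $\theta^*$ toward any $\theta\in\Theta_s$, and bound $\widehat{\mathcal E}_+$ from above by keeping $g_x$ fixed. Optimality gives

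$$\theta(b)-\theta(a)-\mathbb E\int\gamma\theta\,\widehat q_X\le\theta^*(b)-\theta^*(a)-\mathbb E\int\gamma\theta^*\widehat q_X .$$

Write $e^2=\widehat{\mathcal E}_+(\theta^*)$, so that the last expectation is $\lambda e^2$. Taking the supremum over $\theta$ and using (3),

$$0\le\|\mathbb I_{[a,b]}-\mathbb Ew_\gamma\|_*=\theta^*(b)-\theta^*(a)-\lambda e^2\le\Omega\max(1,e/\delta)-\Omega e^2/\delta^2 .$$

This forces $e\le\delta$. The first two bounds follow, since $\mathbb E\int\gamma^2\widehat q_X=\lambda^2e^2$. ∎

### 8.2 Combining the Contrasts

Let $U(a,b)=\overline\theta(b)-\overline\theta(a)$ for $a\le b$, and $U(a,b)=\underline\theta(b)-\underline\theta(a)$ for $a>b$. The function $U$ is additive along monotone sequences. It satisfies the triangle inequality because $\underline d\le\overline d$. Moreover, $\theta\in\mathcal C(\mu)$ exactly when $\theta(b)-\theta(a)\le U(a,b)$ for all $a,b$.

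**Lemma 2.** *The graph in Section 3.2 has no negative cycle. If $T_{ab}\le U(a,b)+\widehat\epsilon$ for all distinct grid points $a,b$, then $L(\widehat\theta,\mu)\le\widehat\epsilon+1/n$.*

*Proof.* By construction, $D(a,c)\ge D(a,b)+D(b,c)$ when $b$ lies between $a$ and $c$. Also $D(a,b)+D(b,a)\ge-2\widehat\epsilon$.

We show by induction that $D$ sums to at least $-2k\widehat\epsilon$ along any closed walk of $k$ steps. Steps that do not move may be deleted. Let $z$ be the largest point of the walk, with predecessor $u<z$ and successor $v<z$. If $u\le v$, then

$$D(u,z)+D(z,v)\ge D(u,v)+D(v,z)+D(z,v)\ge D(u,v)-2\widehat\epsilon .$$

If $v<u$, split $D(z,v)$ at $u$ to obtain the same bound. Deleting $z$ shortens the walk by one step, which completes the induction. Hence there is no negative cycle.

Under the hypothesis, $D\le U$. Shortest-path lengths therefore satisfy $\widehat\theta(b)-\widehat\theta(a)\le U(a,b)+2\widehat\epsilon$ on the grid. Define

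$$\theta(u)=\min_a\{\widehat\theta(a)+U(a,u)\},$$

with the minimum taken over the grid. The triangle inequality gives $\theta\in\mathcal C(\mu)$. On the grid, $\widehat\theta-2\widehat\epsilon\le\theta\le\widehat\theta$, so $\theta+\widehat\epsilon$ is within $\widehat\epsilon$ of $\widehat\theta$ there. Since $\theta$ is 1-Lipschitz, interpolation adds at most $1/n$. ∎

### 8.3 Proof of Theorem 1

Each use of Bernstein's inequality below fails with probability at most $n^{-4}$. There are at most $3n^2+1$ uses, so all the bounds hold together with probability at least $1-1/n$.

*Size of $\widehat\epsilon$.* Take $\gamma$ from Lemma 1. The variables $\int\gamma^2\widehat q_{X_i}$ lie in $[0,2\Omega^2/\delta^4]$, so

$$\mathbb P_n\int\gamma^2\widehat q_X\le C\Omega^2/\delta^2 .$$

By Cauchy–Schwarz, $\|w_\gamma(x,\cdot)\|_2^2\le2\int\gamma^2\widehat q_x$. Since $\|\cdot\|_*\le\|\cdot\|_2$, the Hilbert-space inequality gives $\|\mathbb P_nw_\gamma-\mathbb Ew_\gamma\|_*\le C\Omega$.

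Hence $B_{ab}(\widehat\gamma_{ab})\le B_{ab}(\gamma)+1/n\le C\Omega+1/n$. By (2), $\widehat\epsilon+1/n\le C\omega_+(\delta)$.

*Validity.* Now write $\gamma=\widehat\gamma_{ab}$ and $\|\gamma\|_n^2=\mathbb P_n\int\gamma^2\widehat q_X$. Given $X_1,\dots,X_n$, the function $\gamma$ is fixed. By (3), the conditional mean of $T_{ab}$ is

$$\mathbb P_n\int w_\gamma(X,u)\,\partial_u\mu(X,u)\,du+\mathbb P_n\int\gamma\,(\mu-\widehat\mu)(q_X-\widehat q_X). \tag{6}$$

The variable $Y-\widehat\mu(X,A)$ is conditionally sub-Gaussian with mean bounded by two. Bernstein's inequality therefore puts $T_{ab}$ within $C(\delta_n\|\gamma\|_n+\delta_n^2\|\gamma\|_\infty)$ of (6).

The second term of (6) is at most $\|\gamma\|_n\widehat\rho$ in absolute value, where

$$\widehat\rho^{\,2}=\mathbb P_n\int_{I_X}(\widehat\mu-\mu)^2(\widehat\pi-\pi)^2/\widehat\pi .$$

The summands lie in $[0,8]$ and have mean at most $\delta^2$. Hence $\widehat\rho\le C\delta$.

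Since $w_\gamma\ge0$, the first term of (6) lies almost surely between $\int(\mathbb P_nw_\gamma)\underline d$ and $\int(\mathbb P_nw_\gamma)\overline d$. Essential suprema and infima preserve a common modulus of continuity, so $\underline\theta,\overline\theta\in\Theta_s$ when $s\le2$. Replacing $\mathbb P_nw_\gamma$ by $\mathbb I_{[a,b]}$ therefore changes either integral by at most $\|\mathbb P_nw_\gamma-\mathbb I_{[a,b]}\|_*$.

Altogether, there is a numerical constant $C_0$ such that

$$\underline\theta(b)-\underline\theta(a)-C_0B_{ab}(\gamma)\le T_{ab}\le\overline\theta(b)-\overline\theta(a)+C_0B_{ab}(\gamma). \tag{7}$$

This gives the hypothesis of Lemma 2, which completes the proof. ∎

### 8.4 Proof of Proposition 1

Theorem 1 gives the upper bound on $R_n$.

For $R_n^{\rm add}$, repeat its proof with known $\pi$ and without the constraint $w_\gamma\ge0$. In Lemma 1, project on the constants, which replaces $\omega_+$ by $\omega$. The first term of (6) is now exactly $\int(\mathbb P_nw_\gamma)\theta'$, so the argument applies to every $s\ge1$.

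For the lower bounds, take $\mu_1(x,a)=\theta(a)$ with $\theta\in\Theta_s$ and $\theta(0)=0$.

If $\mathcal E(\theta)\le\delta_n^2$, let $\mu_0(x,\cdot)$ be the $q_x$-weighted mean of $\theta$. Both responses are additive, and every curve in $\mathcal C(\mu_0)$ is constant.

If $s=1$ and $\mathcal E_+(\theta)\le\delta_n^2$, let $\mu_0(x,\cdot)$ be the nonincreasing projection of $\theta$ in $L_2(q_x)$, extended continuously by constants. It satisfies (A2) by (5), and every curve in $\mathcal C(\mu_0)$ is nonincreasing.

In both cases, set $\mu_0(x,\cdot)=0$ when $I_x$ is empty. Then $d(\mu_0,\mu_1)\le\delta_n$, and the two-point bound applies with $\Delta=\theta(b)-\theta(a)$. ∎

## 9 Proof of Theorem 2

Fix $\theta\in\Theta_s$ and $J=[a,b]$ with $\Delta=\theta(b)-\theta(a)>0$. Lemmas 3 to 5 do not involve the design. They give inequalities that hold for all intervals at once. Lemma 6 transfers these inequalities to the design.

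### 9.1 Removing the Decreasing Parts

**Lemma 3.** *Let $F$ be the nondecreasing projection of $\theta$ in $L_2(J)$. Then $F(b)-F(a)\ge\Delta$, $0\le F'\le(\theta')_+$ almost everywhere, and*

$$V(F;H)\le V_+(\theta;H)\quad\text{for every interval }H\subseteq J .$$

*Proof.* Let $G(u)=\int_a^u(\theta-F)$. Then $G\ge0$, $G(a)=G(b)=0$, and $F$ is locally constant where $G>0$. The endpoint conditions give $F(a)\le\theta(a)$ and $F(b)\ge\theta(b)$. The bound on $F'$ follows from (5).

Let $H=[l,r]$, and let $z$ be the mean of $F$ on $H$. Since $GF'=0$ almost everywhere, integration by parts gives

$$\int_H(F-z)(\theta-F)=\{F(r)-z\}G(r)+\{z-F(l)\}G(l)\ge0 .$$

For nonincreasing $g$, Chebyshev's inequality gives $\int_H(F-z)g\le0$. Therefore

$$\int_H(F-z)(\theta-g)\ge\int_H(F-z)F=V(F;H).$$

Cauchy–Schwarz now yields $V(F;H)\le\int_H(\theta-g)^2$. ∎

### 9.2 Folding

Lemma 3 says nothing about intervals that extend outside $J$. The next lemma handles them.

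**Lemma 4.** *Let $K$ be a positive integer and $\eta=\Delta/(8K)$. There are Lipschitz functions $f_1,\dots,f_K$ on $[0,1]$ and numbers $r_i\ge1$ with*

$$\operatorname{osc}f_i=\eta/2,\qquad |f_i'|\le(\theta')_+,\qquad \prod_ir_i\le1/\eta,$$

*such that, for every interval $H\subseteq[0,1]$,*

$$\sum_{i=1}^Kr_i^{-1}V(f_i;H)\le V_+(\theta;H).$$

*Proof.* The statement is invariant under replacing $\theta(u)$ by $-\theta(1-u)$. We may therefore assume that $F$ rises by at least $\Delta/2$ on the left half of $J$. Choose $u_1<\dots<u_{3K+1}$ in that half with $F(u_j)=F(a)+j\eta$, and put

$$r_i=\frac{u_{3i+1}-a}{u_{3i-2}-a}.$$

Since $F$ is 1-Lipschitz, $u_1-a\ge\eta$. The product of the $r_i$ telescopes and is at most $1/\eta$.

Let $F_i$ be $F$ clipped to the range $[F(u_{3i-2}),F(u_{3i+1})]$. Define

$$f_i=\big(\min\{F-F(u_{3i-1}),\ F(u_{3i})-F\}\big)_+$$

on $J$, and $f_i=0$ elsewhere. The claims about $\operatorname{osc}f_i$ and $f_i'$ are immediate. We show that

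$$V(f_i;H)\le r_i\,V(F_i;H\cap J). \tag{8}$$

If $H\subseteq J$, this holds because $f_i$ is a 1-Lipschitz function of $F_i$.

Otherwise, let $N=H\cap[u_{3i-1},u_{3i}]$, so that $V(f_i;H)\le|N|\eta^2/4$. If $N$ is empty, there is nothing to prove. If not, $H$ contains $N'=[a,u_{3i-2}]$ or $N'=[u_{3i+1},b]$. In the first case $|N'|\ge|N|/r_i$, and in the second $|N'|\ge|J|/2\ge|N|$.

The function $F_i$ is constant on $N'$, and that constant differs by at least $\eta$ from all its values on $N$. Any constant is therefore at least $\eta/2$ away from $F_i$ throughout $N$ or throughout $N'$. Hence $V(F_i;H\cap J)\ge|N|\eta^2/(4r_i)$, which proves (8).

The functions $F_1,\dots,F_K$ and $F-\sum_iF_i$ are nondecreasing, so their covariances on $H\cap J$ are nonnegative. With Lemma 3, this gives

$$\sum_iV(F_i;H\cap J)\le V(F;H\cap J)\le V_+(\theta;H\cap J)\le V_+(\theta;H).$$

Combining this with (8) proves the lemma. ∎

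### 9.3 Restoring Smoothness

The next lemma uses a Whitney-type decomposition (Stein, 1970, Chapter VI).

**Lemma 5.** *Let $1\le s\le2$, and let $f$ be Lipschitz with $|f'|\le(\theta')_+$. There is a function $\widetilde f$ with $\widetilde f/48\in\Theta_s$ and $\operatorname{osc}\widetilde f\ge(\operatorname{osc}f)/320$ such that, for every interval $H$,*

$$V(\widetilde f;H)\le2V(f;H)+800\,V_+(\theta;H).$$

*Proof.* If $s=1$, take $\widetilde f=f$. Otherwise put $\beta=s-1$. Consider the maximal closed dyadic intervals $W\subseteq[0,1]$ with $\min_W\theta'\ge|W|^\beta$. They have disjoint interiors and cover $\{\theta'>0\}$.

On each of them, $\theta'\le4|W|^\beta$. This is clear if $W=[0,1]$. Otherwise the parent of $W$ contains a point where $\theta'<(2|W|)^\beta$, and $\theta'$ is $\beta$-Hölder.

For nonincreasing $g$, the function $\theta-g$ increases at rate at least $|W|^\beta$ on $W$. Hence

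$$V_+(\theta;H)\ge\frac1{12}\sum_W|W|^{2\beta}|H\cap W|^3. \tag{9}$$

Call a Lipschitz function $\zeta$ *small* if it vanishes outside the interiors of the $W$ and satisfies $|\zeta'|\le10|W|^\beta$ on each $W$. If $H$ lies within one $W$, then $V(\zeta;H)\le100|W|^{2\beta}|H|^3/12$. Otherwise every nonempty $H\cap W$ contains an endpoint of $W$, so

$$\int_H\zeta^2\le\frac{100}3\sum_W|W|^{2\beta}|H\cap W|^3 .$$

In both cases, (9) gives

$$V(\zeta;H)\le400\,V_+(\theta;H). \tag{10}$$

Let $v\in[0,1]$ denote relative position within $W$. There are two cases.

*Case 1: some $W$ has $|W|^s>(\operatorname{osc}f)/20$.* Let $\widetilde f=|W|^sv^2(1-v)^2$ on that interval and zero elsewhere. This function is small and has oscillation $|W|^s/16$. The required inequality follows from (10).

*Case 2: every $W$ has $|W|^s\le(\operatorname{osc}f)/20$.* Set $\widetilde f(0)=f(0)$. On each $W$, let $\widetilde f'$ be $6v(1-v)$ times the mean of $f'$ over $W$, and let $\widetilde f'=0$ elsewhere.

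The functions $\widetilde f'$ and $f'$ have the same integral over each $W$, and both vanish almost everywhere off these intervals. Also $|\widetilde f'|\le6|W|^\beta$ on $W$. Thus $\widetilde f-f$ is small, and

$$\|\widetilde f-f\|_\infty\le5\sup_W|W|^s\le(\operatorname{osc}f)/4 .$$

It follows that $\operatorname{osc}\widetilde f\ge(\operatorname{osc}f)/2$. The required inequality follows from (10) applied to $\widetilde f-f$.

In both cases $\widetilde f'$ vanishes outside the interiors of the $W$, and $|\widetilde f''|\le24|W|^{\beta-1}$ inside each. Hence $|\widetilde f'(u)-\widetilde f'(u')|\le48|u-u'|^\beta$ for all $u,u'$. Since $|\widetilde f'|\le6$, we have $\widetilde f/48\in\Theta_s$. ∎

### 9.4 From Intervals to Propensity Scores

**Lemma 6.** *Under (A3), for each $x$ there are intervals $H_k$ and weights $\nu_k\ge0$, indexed by $k\in\mathbb Z$ and measurable in $x$, such that every bounded $f$ satisfies*

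$$V(f;q_x)\le C4^\kappa\sum_k\nu_kV(f;H_k),\qquad\sum_k\nu_kV_+(f;H_k)\le2V_+(f;q_x).$$

*Proof.* Write $q=q_x$ and $M=\int q$. We may assume $M>0$. For $k\ge0$, define $z_{-k}$ and $z_k$ by

$$\int_0^{z_{-k}}q=\int_{z_k}^1q=M2^{-k-1}.$$

Put $N_k=[z_k,z_{k+1}]$, $H_k=N_{k-1}\cup N_k$ and $\nu_k=\min_{H_k}q$. Almost every point of $I_x$ lies in exactly two of the $H_k$, which gives the second inequality.

By (A3), $|(\log q)'(u)|\le\kappa q(u)/\min(\int_0^uq,\int_u^1q)$. Thus $\log q$ varies by at most $\kappa\log2$ on each $N_k$, and

$$v_k:=V(f;q\,\mathbb I_{H_k})\le4^\kappa\nu_kV(f;H_k).$$

It remains to show that $V(f;q)\le C\sum_kv_k$. Let $\bar f_k$ be the $q$-weighted mean of $f$ on $H_k$, and let $p_k=\int_{N_k}q$. Since $N_k=H_k\cap H_{k+1}$,

$$p_k(\bar f_{k+1}-\bar f_k)^2\le2(v_k+v_{k+1}).$$

For $k\ge0$ we have $p_k=M2^{-k-2}$, so

$$\sqrt{p_k}\,|\bar f_k-\bar f_0|\le\sum_{0\le j<k}2^{-(k-j)/2}\sqrt{p_j}\,|\bar f_{j+1}-\bar f_j| .$$

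Young's convolution inequality gives $\sum_{k\ge0}p_k(\bar f_k-\bar f_0)^2\le C\sum_kv_k$. Also,

$$\int_{N_k}(f-\bar f_0)^2q\le2v_k+2p_k(\bar f_k-\bar f_0)^2 .$$

Summing over $k\ge0$ bounds the integral of $(f-\bar f_0)^2q$ to the right of $z_0$ by $C\sum_kv_k$. The part to the left is symmetric. ∎

### 9.5 Completing the Proof

Define

$$\mathcal V(f)=\mathbb E\sum_k\nu_kV(f;H_k),\qquad\mathcal V_+(f)=\mathbb E\sum_k\nu_kV_+(f;H_k).$$

Lemma 6 gives $\mathcal E\le C4^\kappa\mathcal V$ and $\mathcal V_+\le2\mathcal E_+$.

Suppose $\mathcal E_+(\theta)\le\delta^2$, and let $K=K(\delta)$. By (2), we may assume $\Delta\ge\delta$. Averaging Lemma 4 over the intervals $H_k$ gives

$$\sum_ir_i^{-1}\mathcal V(f_i)\le\mathcal V_+(\theta)\le2\delta^2 .$$

By the inequality of arithmetic and geometric means, and because $8K\le8^K$,

$$\sum_ir_i^{-1}\ge K\eta^{1/K}\ge K\delta^{1/K}/8\ge1/8 .$$

Hence some $f_i$ has $\mathcal V(f_i)\le16\delta^2$. Apply Lemma 5 to this $f_i$ and average again. We obtain $\widetilde f$ with

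$$\widetilde f/48\in\Theta_s,\qquad \mathcal E(\widetilde f)\le C4^\kappa\delta^2,\qquad \operatorname{osc}\widetilde f\ge c\Delta/K .$$

For a small numerical $c$, both functions $\pm c2^{-\kappa}\widetilde f$ are feasible in the definition of $\omega(\delta)$. Therefore $\omega(\delta)\ge c2^{-\kappa}\Delta/K$. Taking the supremum over $\theta$, $a$ and $b$ proves the first claim.

Finally, $K(\delta_n)\le C\log n/\log\log n$. The remaining claims follow from Theorem 1 and the bound $\omega(\delta_n)\le4R_n^{\rm add}$. ∎

## 10 Proof of Theorem 3

Write $\delta=\delta_n$. In each design, no observation with a dose in $(0,1)$ is trimmed. We bound $R_n^{\rm add}$ by Proposition 1 and $R_n$ by the two-point bound.

We use two facts about $\theta\in\Theta_s$ and intervals $N\subseteq N'$ with $|N'|=2|N|$:

$$(\operatorname{osc}_N\theta)^3\le12\,V(\theta;N),\qquad \operatorname{osc}_{N'}\theta\le C_s(\operatorname{osc}_N\theta+|N|^s). \tag{11}$$

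The first holds because the image of Lebesgue measure under a 1-Lipschitz function dominates Lebesgue measure on its range. The second follows from Taylor's theorem and the equivalence of norms on polynomials of bounded degree.

### 10.1 Part (a)

Put $e=\delta^{1/2}$ and $\ell=e^{1/s}$. Let $K$ be the largest integer with $(2K^3)^K\le1/(2\ell)$, so that $K$ is of order $\log n/\log\log n$. Put $M=2K^3$, $r_0=0$, and $r_k=M^{k-K}/2$ for $1\le k\le K$. Then $\ell\le r_1/M$. Define

$$S_0=(0,\tfrac12),\qquad S_k=(\tfrac12+r_{k-1}+\ell,\ \tfrac12+r_k),\qquad J_k=(\tfrac12-r_k,\ \tfrac12+r_k).$$

The intervals $S_0,\dots,S_K$ are separated by gaps of length $\ell$. The covariate selects each $J_k$ with probability $\delta$. It divides the remaining probability equally among the $S_k$, which gives each at least $1/(4K)$. The dose is uniform on the selected interval.

*Additive model.* Suppose $\mathcal E(\theta)\le\delta^2$. By (11), $(\operatorname{osc}_{S_k}\theta)^3\le48K\delta^2\le e^3$ for large $n$.

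The variance of $\theta$ under the uniform law on $J_k$ is at most $e^2$. Each of $S_k$ and $S_0\cap J_k$ fills at least a quarter of $J_k$. Each therefore contains a point where $\theta$ is within $2e$ of its mean on $J_k$.

It follows that $\theta$ oscillates by at most $Ce$ on $\bigcup_kS_k$. The second part of (11) extends this bound across the gaps. Hence $R_n^{\rm add}\le C_se$.

*Heterogeneous model.* Let $\theta$ be symmetric about $1/2$, with $\theta(1/2)=0$ and $\theta=ke/12$ on $S_k$ for $k\ge1$. Across each gap, interpolate by the cubic with zero slope at both ends. Then $\theta\in\Theta_s$.

Take $\mu_1(x,a)=\theta(a)$. Let $\mu_0(x,a)=ke/12$ when $x$ selects $S_k$ or $J_k$ with $k\ge1$. Let $\mu_0(x,a)=\theta(\min(a,1/2))$ when $x$ selects $S_0$. Every $\mu_0(x,\cdot)$ is nonincreasing and lies in $\Theta_s$.

On the support of the data, the two responses differ only when $x$ selects some $J_k$. They then differ by at most $Ke$, on a fraction $(r_{k-1}+\ell)/r_k\le2/M$ of that interval. Hence

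$$d^2(\mu_0,\mu_1)\le K\delta\cdot\frac2M\cdot K^2e^2=\delta^2 .$$

Since $\theta(1)-\theta(1/2)=Ke/12$, we obtain $R_n\ge Ke/48$. ∎

### 10.2 Part (b)

Put $\sigma=\delta^{1/2}$ and $\ell=\sigma^{1/s}$. Let $X$ be uniform on the integers $j\ge1$ with $(j+1)\sigma\le1-\ell$. Given $X=j$, let $A$ be uniform on $H_j=((j-1)\sigma,(j+1)\sigma)$.

*Additive model.* If $\mathcal E(\theta)\le\delta^2$, then $\sum_jV(\theta;H_j)\le2\delta^2$. Let $\theta_j$ be the mean of $\theta$ on $(j\sigma,(j+1)\sigma)$. We have $\sigma(\theta_j-\theta_{j-1})^2/2\le V(\theta;H_j)$, and there are at most $1/\sigma$ terms. Cauchy–Schwarz gives

$$\sum_j|\theta_j-\theta_{j-1}|\le2\delta/\sigma=2\sigma .$$

Since $\theta$ is 1-Lipschitz, it oscillates by at most $C\sigma$ on $[0,1-\ell]$. By (11), it oscillates by at most $C_s\sigma$ on $[0,1]$. Hence $R_n^{\rm add}\le C_s\delta^{1/2}$.

*Heterogeneous model.* Take $\mu_0=0$ and $\mu_1(j,a)=(a-j\sigma)^2/2$. Then $d(\mu_0,\mu_1)\le\sigma^2/2\le\delta$. Every conditional slope of $\mu_1$ at $a\in[1-\ell,1]$ is at least $a-(1-\ell)$. Every curve in $\mathcal C(\mu_1)$ therefore rises by at least $\ell^2/2$ on that interval.

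Hence $R_n\ge\delta^{1/s}/8$, and the ratio $R_n/R_n^{\rm add}$ is at least $c_s\delta^{-(s-2)/(2s)}$. ∎

### 10.3 Part (c)

Let $X=(X^{(1)},X^{(2)})$ be uniform on $[0,\frac12]\times[\frac12,1]$. Given $X$, let $A$ follow an equal mixture of $N(X^{(1)},\sigma^2)$ and $N(X^{(2)},\sigma^2)$, where $\sigma=c\delta^2$.

*Additive model.* For $z$ in the range of $\theta$, the function $(\theta-z)^2$ is 2-Lipschitz and bounded by one. Also $P\{A\notin(0,1)\}\le C\sigma$. For small $c$, it follows that

$$\mathcal E(\theta)\ge\tfrac14\mathbb E\{\theta(X^{(1)})-\theta(X^{(2)})\}^2-C\sigma\ge\tfrac12V(\theta;[0,1])-\delta^2 .$$

By (11), $\omega(\delta)\le C\delta^{2/3}$.

*Heterogeneous model.* Let $\theta\ge0$ be a fixed smooth bump supported in $[0,1/4]$. Let $\chi$ be smooth and nonincreasing, equal to one on $[0,1/4]$ and to zero on $[1/2,1]$. Take

$$\mu_1(x,a)=\theta(a),\qquad\mu_0(x,a)=\theta(x^{(1)})\chi(a).$$

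Both satisfy (A2) if the height of the bump is a small enough constant $c_s$. They agree at $a=x^{(1)}$ and at $a=x^{(2)}$, so $d(\mu_0,\mu_1)\le2\sigma\le\delta$. Every $\mu_0(x,\cdot)$ is nonincreasing, so $R_n\ge c_s/4$. ∎

## 11 Proofs of Propositions 2 and 3

Again write $\delta=\delta_n$. Let $k\ge0$ be Lipschitz on an interval $H$ and zero at both of its ends. For bounded nonincreasing $g$, integration by parts gives $\int_Hk'g\ge0$. Hence $\int_Hk\theta'\le-\int_Hk'(\theta-g)$, and so

$$\int_Hk\theta'\le\|k'\|_2\,V_+(\theta;H)^{1/2}. \tag{12}$$

### 11.1 Proof of Proposition 2

*Upper bound.* Let $\chi_j$ be the piecewise linear partition of unity on $[0,1]$ with mesh $1/\lceil2/\sigma\rceil$. Let $H_j$ be the interior of the support of $\chi_j$. Each $H_j$ lies in a subinterval of $[0,1]$ of length $\sigma$. With probability $\sigma$, $m(X)$ falls in that subinterval, and then $q_X\ge0.24/\sigma$ throughout $H_j$.

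The $H_j$ overlap at most twice, so $\sum_jV_+(\theta;H_j)\le C\mathcal E_+(\theta)$. Apply (12) to each $k\chi_j$, sum over $j$, and use Cauchy–Schwarz. For every Lipschitz $k\ge0$ with $k(0)=k(1)=0$, this gives

$$\int k\theta'\le C\big(\|k'\|_2+\|k\|_2/\sigma\big)\,\mathcal E_+(\theta)^{1/2}. \tag{13}$$

Suppose $\mathcal E_+(\theta)\le\delta^2$, and put $h=\delta^{2/(2s+1)}/2$. First let $b-a\ge2h$. On $[a,b]$ take

$$k(u)=4v-3v^2,\qquad v=\min\{1,(u-a)/h,(b-u)/h\},$$

and let $k=0$ elsewhere. The function $k-1$ integrates to zero over each end segment of length $h$. Hence $\int k\theta'$ is within $Ch^s$ of $\theta(b)-\theta(a)$. By (13),

$$\theta(b)-\theta(a)\le C(h^s+\delta h^{-1/2}+\delta/\sigma)\le C(h^s+\delta/\sigma).$$

If $b-a<2h$, enclose $[a,b]$ in an interval of length $2h$. The slope varies by at most $Ch^{s-1}$ there. So the rise over $[a,b]$ is at most $Ch^s$ plus the positive part of the rise over the larger interval, and the same bound holds. Since also $\omega_+\le1$, Theorem 1 gives the upper bound.

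*Lower bound.* The line $\theta(a)=\min(1,\delta/\sigma)\,a$ has $\mathcal E(\theta)\le\delta^2$. So does a smooth bump of width $h$ and height $ch^s$, because the marginal density of $A$ is at most one. Proposition 1 gives the lower bound on $R_n^{\rm add}$.

*Common populations.* Compare $\mu_0=0$ with

$$\mu_1(x,a)=\tfrac12\operatorname{sign}\{a-m(x)\}\,\big(|a-m(x)|-\tfrac14\big)_+^2 .$$

This response satisfies (A2), and $\mu_1(x,1)-\mu_1(x,0)\ge1/32$ for every $x$. The Normal tail bound gives

$$d^2(\mu_0,\mu_1)\le\exp\{-1/(32\sigma^2)\}\le1/n .$$

The two errors of any test therefore sum to at least $e^{-1/2}/2>0.3$, which proves the claim. ∎

### 11.2 Proof of Proposition 3

With probability $p=\delta^{2/5}$, a subject is *wide* and has $A\sim\text{Unif}(0,1)$. Otherwise the subject is *narrow* and follows the design of Section 5.1 with $\sigma=\delta^{7/15}$ and $t=0$. The type is part of $X$.

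*Upper bound on $R_n$.* Suppose $\mathcal E_+(\theta)\le\delta^2$. The narrow subjects give (13), and the wide subjects give $V_+(\theta;[0,1])\le\delta^2/p$.

Put $h_1=\delta^{2/3}$ and $h_2=\delta^{4/15}$. For $i=1,2$, let

$$k_i(u)=\min\{1,(u-a)/h_i,(b-u)/h_i\}$$

on $[a,b]$, and zero elsewhere. Apply (13) to $k_1-k_2\ge0$ and (12) to $k_2$. This gives

$$\theta(b)-\theta(a)\le2h_1+C\delta\Big(h_1^{-1/2}+\frac{h_2^{1/2}}\sigma+(ph_2)^{-1/2}\Big)\le C\delta^{2/3}.$$

Theorem 1 then gives $R_n\le C\delta^{2/3}$.

*Lower bound for $\theta_w$.* Put $\rho=\delta^{8/15}$ and $\mu_0=0$. Let $\phi(u)=\mathbb E[w(X,u)\,\mathbb I(X\text{ is wide})]$.

If $\int_0^1\phi\le1/2$, take $\mu_1(x,u)=\rho\{u-m(x)\}$ for narrow subjects and zero for wide ones. Then $d(\mu_0,\mu_1)\le\rho\sigma=\delta$, and $\theta_w(1)-\theta_w(0)\ge\rho/2$ under $\mu_1$.

Otherwise, divide $[0,1]$ into $\lceil1/\rho\rceil$ intervals of equal length $h\in[\rho/2,\rho]$. One of them, say $[a,b]$, has $\int_a^b\phi\ge h/2$. Take $\mu_1(x,u)=(h-|u-b|)_+$ for wide subjects and zero for narrow ones. Then $d^2(\mu_0,\mu_1)\le p\rho^3=\delta^2$, and $\theta_w(b)-\theta_w(a)\ge\rho/4$ under $\mu_1$.

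In either case, the two-point bound gives minimax error at least $\rho/16=(\log n/n)^{4/15}/16$. ∎
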